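\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{Assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}_{ad}}
\newcommand{\uu}{\underline{u}}

\begin{document}

\title{A short proof of a convergence theorem for approximations of stochastic
optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper gives a short proof of a theorem of Flandoli, Guatteri, Pappalettera and
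Tessitore on weakly formulated control problems in Hilbert spaces with unbounded
controls. The running cost is quadratic and coercive in the control, the control
coefficients and costs are bounded and Lipschitz in the state, and the Hamiltonian
has a minimizer satisfying a Lipschitz-type condition. The theorem says that if the
uncontrolled states converge in probability at each time, then the optimal costs
converge and the optimal feedback controls converge in mean square. We obtain both
limits from one exponential It\^o estimate, applied to two linear extrapolations of
the solutions of the associated backward equations. These solutions are constructed,
and the feedback is shown to be optimal, within the paper. The tools are basic
stochastic calculus and backward equations with Lipschitz generator. Neither BMO
martingales nor any theorem on quadratic backward equations is used.
\end{abstract}

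\maketitle

\section{Introduction}

This paper deals with a family of stochastic control problems, indexed by $\e>0$, in
which the state is driven by an approximation of a Wiener process. Flandoli,
Guatteri, Pappalettera and Tessitore \cite[Theorem 4.2]{FGPT} proved that, for
coercive quadratic costs and a regular feedback law, the optimal costs and controls
converge as soon as the uncontrolled states do. We give an elementary proof of this
theorem under the same hypotheses (cf.\ Theorem \ref{main}).

As in \cite{FGPT}, the optimal cost and the optimal control are read from the
solution $(Y,Z)$ of a backward stochastic differential equation (BSDE) whose
generator has quadratic growth in $Z$. One has to solve this equation, to verify that
it gives an admissible optimal control, and to prove that $(Y_0,Z)$ depends
continuously on the state. In \cite{FGPT} the first task is referred to
\cite{Kob,BC}. The other two rest on the moment and reverse H\"older inequalities for
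BMO martingales \cite{Kaz}, and on the estimates of \cite{BC} for BSDEs with a
stochastic Lipschitz constant. BMO methods also underlie the recent stability theorem
in \cite{HS}.

The work closest to ours is that of Briand and Hu \cite{BH}, extended in
\cite[Theorem A.4]{FaHT}. For convex or concave generators, and even for unbounded
data, they avoid BMO martingales by estimating an exponential of
$(Y-\theta Y')/(1-\theta)$, a device also used for PDEs in \cite{DLL}. The proof of
their stability result \cite[Proposition 7]{BH} first establishes moment bounds, then
obtains uniform convergence of $Y$ by a maximal inequality, and deals with $Z$ last.
We borrow their device and add the following observation. Consider the two
extrapolations
\[
 Y'+\lambda(Y-Y'),\qquad Y'-\lambda(Y-Y'),\qquad \lambda\ge1,
\]
and take the exponent larger than is needed to absorb the generator. It\^o's formula
then leaves a weighted square of $Z'\pm\lambda(Z-Z')$. Each weight may be very small,
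but the two are never small at the same point. Their sum therefore controls
$\lambda^2|Z-Z'|^2$ directly, and no separate argument for $Z$ is needed
(cf.\ Proposition \ref{stab}).

To solve the BSDE we use Lipschitz approximations and an exponential energy bound,
following Kobylanski \cite{Kob}. The hard step in that scheme is the strong
convergence of the martingale parts. It is obtained by a weak compactness argument in
\cite{Kob} and by a stability theory for quadratic semimartingales in \cite{BEK}; see
\cite{Tev,BE} for constructions based on BMO estimates. Here it follows from It\^o's
formula for the logarithm of the difference of two approximations, a stochastic
analogue of Moser's logarithmic estimate \cite{Mos}. We have not found this step, or
the observation above, in the literature on BSDEs. The verification argument is the
classical martingale optimality principle, with localization and coercivity used as
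by Fuhrman, Hu and Tessitore \cite{FuHT}.

\subsection{A motivating example}
The model behind \cite{FGPT} couples a slow climate variable $X^\e$ to a fast weather
variable $Q^\e$:
\begin{equation}\label{climate}
 dX^\e_t=\big(AX^\e_t+b(X^\e_t)+\sigma(X^\e_t)Q^\e_t\big)\,dt,\qquad
 \e\,dQ^\e_t=-Q^\e_t\,dt+G\,dW_t,\qquad Q^\e_0=0.
\end{equation}
For a finite dimensional slow variable and regular coefficients, $X^\e$ converges in
probability to the solution $\hat X$ of an It\^o equation with a corrected drift
\cite{AFP}. A control acts on the fast equation by adding a drift to $W$. In the weak
formulation this drift becomes a change of probability, so that all the control
problems can be written in terms of the uncontrolled processes.

\subsection{The controlled problem}
Let the drift and the costs satisfy Assumption \ref{hyp-control} (growth, coercivity
and Lipschitz conditions), and let the Hamiltonian have a minimizer as in Assumption
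\ref{hyp-feedback}. Let $X^\e$ and $\hat X$ be any continuous adapted processes such
that $X^\e_t\to\hat X_t$ in probability for every $t$. We prove that:

$i$) the corresponding problems have square integrable optimal feedback controls
$\uu^\e$ and $\hat u$;

$ii$) the optimal costs converge as $\e\to0$;

$iii$) $\E\int_0^T|\uu^\e_t-\hat u_t|^2dt\to0$ as $\e\to0$.

\section{The framework}

\subsection{Settings}
Let $H,K,U$ be real separable Hilbert spaces and let $T>0$. All norms are written
$|\cdot|$, and $H^*$ is identified with $H$. Let $W$ be a cylindrical Wiener process
on $H$, and $(\F_t)$ its augmented natural filtration; in particular $\F_0$ is
trivial. For a Hilbert space $E$, we write $L^2_W(E)$ for the space of progressively
measurable $E$-valued processes $\Phi$ with $\E\int_0^T|\Phi_t|^2dt<\infty$.

\subsection{State equations}
In \cite{FGPT} the uncontrolled states are the mild solutions, started at $x_0\in K$,
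of
\begin{equation}\label{states}
\begin{aligned}
 dX^\e_t&=\big(AX^\e_t+b(X^\e_t)+\sigma(X^\e_t)\Gamma^\e[GW]_t\big)\,dt,\\
 d\hat X_t&=\big(A\hat X_t+\hat b(\hat X_t)\big)\,dt+\sigma(\hat X_t)G\,dW_t .
\end{aligned}
\end{equation}
Here $A$ generates a $C_0$-semigroup, $b,\hat b,\sigma$ are Lipschitz, $G$ is
Hilbert--Schmidt, and $\Gamma^\e[GW]$ is an adapted c\`adl\`ag approximation of the
noise. Picard iteration gives continuous adapted solutions (see \cite{DPZ}), and this
is all we need to know about \eqref{states}. From now on a \emph{state} is any
continuous adapted $K$-valued process on $[0,T]$.

\subsection{Formalization of the control problem}
The hypotheses and definitions are those of
\cite[Assumption 2.5, Definition 2.7 and (2.16)]{FGPT}.

\begin{Assumption}\label{hyp-control}
The maps $r:K\times U\to H$, $l:K\times U\to\R$ and $h:K\to\R$ are measurable. There
are positive constants and a point $u_\star\in U$ such that, for all $x,y\in K$ and
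$u\in U$:
\begin{enumerate}
\item[(Hp-$r$)] $|r(x,u)|\le M_r(1+|u|)$, \
 $|r(x,u)-r(y,u)|\le L_r(1+|u|)(1\wedge|x-y|)$, \ $r(x,u_\star)=0$;
\item[(Hp-$l$)] $m_l|u|^2-c_l\le l(x,u)\le M_l(1+|u|^2)$, \
 $|l(x,u)-l(y,u)|\le L_l|x-y|$;
\item[(Hp-$h$)] $|h(x)|\le M_h$, \ $|h(x)-h(y)|\le L_h|x-y|$.
\end{enumerate}
\end{Assumption}

This assumption is in force throughout. Given a state $X$, a control $u\in L^2_W(U)$
and an integer $n\ge1$, put
\[
 \tau_n=T\wedge\inf\Big\{t:\int_0^t|u_s|^2ds\ge n\Big\},\qquad
 u^n=u\,1_{[0,\tau_n]}+u_\star1_{(\tau_n,T]},
\]
\[
 \frac{d\Pp^n}{d\Pp}=\exp\Big(\int_0^{\tau_n}r(X_s,u_s)\,dW_s
 -\frac12\int_0^{\tau_n}|r(X_s,u_s)|^2ds\Big).
\]
The last integral is bounded. By Girsanov's theorem, $\Pp^n$ is a probability under
which $W^n=W-\int_0^\cdot r(X_s,u^n_s)\,ds$ is a cylindrical Wiener process. We write
$\E^n$ for its expectation. Note that $\Pp^{n+1}=\Pp^n$ on $\F_{\tau_n}$.

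\begin{definition}\label{def-adm}
A control $u\in L^2_W(U)$ is \emph{admissible}, written $u\in\U(X)$, if
$\sup_n\E^n\int_0^{\tau_n}|u_s|^2ds<\infty$. Its cost is
\begin{equation}\label{cost}
 J(X;u)=\lim_{n\to\infty}J_n,\qquad
 J_n=\E^n\Big[\int_0^Tl(X_s,u^n_s)\,ds+h(X_T)\Big].
\end{equation}
\end{definition}

The existence of this limit is part of Theorem \ref{verif}.

\section{Representation of the optimal cost and control by a BSDE}

The letter $C$ denotes constants that may change from line to line. They depend only
on $T$, on the data in Assumptions \ref{hyp-control} and \ref{hyp-feedback}, and on a
bound for the solutions $Y$ under consideration.

\subsection{The Hamiltonian}
For $|u_\star|\le k\le\infty$ let
\[
 \psi_k(x,z)=\inf_{u\in U,\ |u|\le k}\{l(x,u)-\langle z,r(x,u)\rangle\},
 \qquad (x,z)\in K\times H.
\]
The Hamiltonian is $\psi=\psi_\infty$. Clearly $\psi_k\downarrow\psi$ as
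$k\to\infty$. Being an infimum of affine functions, $\psi_k$ is concave in $z$. For
finite $k$ it is Lipschitz in $z$ with constant $M_r(1+k)$.

\begin{lemma}\label{ham}
There is $L>0$ such that, for $|u_\star|\le k\le\infty$ and all $x,x',z,z'$,
\begin{gather}
 -L(1+|z|^2)\le\psi_k(x,z)\le L,\label{H1}\\
 |\psi_k(x,z)-\psi_k(x,z')|\le L(1+|z|+|z'|)\,|z-z'|,\label{H2}\\
 |\psi_k(x,z)-\psi_k(x',z)|\le L(1+|z|^2)(1\wedge|x-x'|).\label{H3}
\end{gather}
\end{lemma}

\begin{proof}
The function to be minimized is at most $M_l(1+|u_\star|^2)$ at $u_\star$. By Young's
inequality it is everywhere at least $\frac12m_l|u|^2-C(1+|z|^2)$. This gives
\eqref{H1}, and shows that only the points with $|u|\le C(1+|z|)$ matter in the
infimum. Two infima over the same set differ by at most the supremum of the
difference. Restricting to $|u|\le C(1+|z|+|z'|)$ therefore gives \eqref{H2}.
Restricting to $|u|\le C(1+|z|)$ gives \eqref{H3} with $|x-x'|$ as last factor, and
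\eqref{H1} allows us to truncate that factor at $1$.
\end{proof}

The next hypothesis is \cite[Assumption 3.2]{FGPT}.

\begin{Assumption}\label{hyp-feedback}
There is a map $\uu:K\times H\to U$ such that $\uu(x,z)$ attains the infimum defining
$\psi(x,z)$ and, for a constant $L_{\uu}$ and all $x,x',z,z'$,
\begin{equation}\label{lip-u}
 |\uu(x,z)-\uu(x',z')|\le L_{\uu}\big[\,|z-z'|+(1+|z|)(1\wedge|x-x'|)\big].
\end{equation}
\end{Assumption}

By the proof of Lemma \ref{ham}, any minimizer satisfies $|\uu(x,z)|\le C(1+|z|)$.

\subsection{An exponential estimate}
Fix $\gamma=2L+2$.

\begin{lemma}\label{energy}
Let $Y$ be a bounded continuous adapted process with $dY=-F\,dt-Z\,dW$, where
$Z\in L^2_W(H)$. Suppose that $F\ge-L(1+|Z|^2)-g$ for a progressively measurable
process $g\ge0$. Then
\[
 e^{-\gamma Y_0}+\E\int_0^Te^{-\gamma Y_t}|Z_t|^2dt
 \le\gamma e^{\gamma LT}\,\E\Big[e^{-\gamma Y_T}+\int_0^Te^{-\gamma Y_t}g_t\,dt\Big].
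\]
In particular, if $g=0$ and $|Y|\le M$, then
$\E\int_0^T|Z_t|^2dt\le\gamma e^{\gamma(LT+2M)}$.
\end{lemma}

\begin{proof}
The process $N_t=e^{\gamma(Lt-Y_t)}$ is bounded, and It\^o's formula gives
\[
 dN=\gamma N\big(L+F+\tfrac\gamma2|Z|^2\big)dt+\gamma NZ\,dW .
\]
The bracket is at least $|Z|^2-g$, and the stochastic integral is a martingale.
Integrate, take expectations, and use
$e^{-\gamma Y}\le N\le e^{\gamma LT}e^{-\gamma Y}$ and $\gamma\ge1$.
\end{proof}

\subsection{The BSDE representation}
To a state $X$ we attach the equation
\begin{equation}\label{bsde}
 Y_t=h(X_T)+\int_t^T\psi(X_s,Z_s)\,ds+\int_t^TZ_s\,dW_s,\qquad t\in[0,T].
\end{equation}
A \emph{solution} is a pair $(Y,Z)$ satisfying \eqref{bsde}, with $Y$ bounded,
continuous and adapted, and $Z\in L^2_W(H)$.

\begin{remark}\label{sign}
In \cite[(3.12)]{FGPT} the stochastic integral carries a minus sign. With $\psi$ and
$\Pp^n$ defined as there and here, the plus sign is the one that makes $\uu(X,Z)$
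optimal; see \eqref{fund}. The sign plays no other role. Theorem \ref{exist} and
Proposition \ref{stab} hold with either choice, as one sees on replacing $W$ by $-W$.
\end{remark}

We use the following textbook result \cite{PP,EPQ}; see \cite[Section 4]{FT} for
cylindrical noise. Let $\xi$ be bounded and $\F_T$-measurable. Let $F(t,z)$ be
progressively measurable and uniformly Lipschitz in $z$, with $F(\cdot,0)$ bounded.
Then the equation $Y_t=\xi+\int_t^TF(s,Z_s)\,ds+\int_t^TZ_s\,dW_s$ is satisfied by a
unique pair with $Y$ continuous and adapted, $\E\sup_tY_t^2<\infty$ and
$Z\in L^2_W(H)$. Moreover $Y$ is nondecreasing in $(\xi,F)$. The proof of this
comparison property is the same in any dimension: after a Girsanov transform with
bounded drift, the difference of the two solutions is a supermartingale with
nonnegative terminal value.

\begin{theorem}\label{exist}
Under Assumption \ref{hyp-control}, for every state $X$ equation \eqref{bsde} has a
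solution with $|Y|\le M_h+LT$.
\end{theorem}

\begin{proof}
For integers $k\ge|u_\star|$, let $(Y^k,Z^k)$ solve \eqref{bsde} with the Lipschitz
generator $\psi_k$ in place of $\psi$. The generators $\pm(L+M_r(1+k)|z|)$ enclose
$\psi_k$, and with terminal values $\pm M_h$ they have the solutions
$\pm(M_h+L(T-t))$. By comparison, $|Y^k|\le M_h+LT$ and $Y^k\ge Y^{k+1}$. By Lemma
\ref{energy}, $\E\int_0^T|Z^k_t|^2dt\le C$. The numbers $Y^k_0$ converge, so there are
positive $\eta_k\to0$ with $Y^k_0-Y^j_0\le\eta_k$ for all $j\ge k$.

Fix $j\ge k$ with $\eta=\eta_k<1$, and put
\[
 D=Y^k-Y^j\ge0,\qquad \zeta=\frac{Z^k-Z^j}{\eta+D},\qquad
 \kappa=L(1+|Z^k|+|Z^j|).
\]
Since $\psi_j\le\psi_k$, \eqref{H2} bounds the drift of $D$:
\[
 \psi_j(X,Z^j)-\psi_k(X,Z^k)\le\kappa\,|Z^k-Z^j| .
\]
By It\^o's formula, $\log(1+D/\eta)$ has martingale part $-\int\zeta\,dW$ and drift at
most $\kappa|\zeta|-\frac12|\zeta|^2\le\kappa^2-\frac14|\zeta|^2$. Stop at
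$\tau=T\wedge\inf\{t:D_t\ge\sqrt\eta\}$. As $D_0\le\eta$, we get
\[
 \E\log\Big(1+\frac{D_\tau}{\eta}\Big)+\frac14\,\E\int_0^\tau|\zeta_t|^2dt
 \le\log2+\E\int_0^T\kappa_t^2\,dt\le C .
\]
Now $D\le\sqrt\eta$ on $[0,\tau]$, and $D_\tau=\sqrt\eta$ if $\tau<T$. Hence
\[
 \Pp(\tau<T)\le\frac{C}{\log(1+\eta^{-1/2})},\qquad
 \E\int_0^\tau|Z^k_t-Z^j_t|^2dt\le C\eta .
\]
Thus $(Y^k,Z^k)$ is Cauchy in probability in $C([0,T])\times L^2(0,T;H)$.

A subsequence converges almost surely in this space to a progressively measurable
pair $(Y,Z)$. We have $|Y|\le M_h+LT$, and $Z\in L^2_W(H)$ by Fatou's lemma. The
stochastic integrals converge in probability. By \eqref{H2},
\[
 |\psi_k(X,Z^k)-\psi(X,Z)|\le L(1+|Z^k|+|Z|)\,|Z^k-Z|+(\psi_k-\psi)(X,Z).
\]
Along the subsequence both terms tend to $0$ in $L^1(0,T)$ almost surely, the first by
the Cauchy--Schwarz inequality and the second by dominated convergence. So $(Y,Z)$
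solves \eqref{bsde}.
\end{proof}

\begin{theorem}\label{verif}
Let Assumptions \ref{hyp-control} and \ref{hyp-feedback} hold, and let $(Y,Z)$ solve
\eqref{bsde} for a state $X$. For every $u\in\U(X)$ the limit \eqref{cost} exists and
$J(X;u)\ge Y_0$. The control $\uu(X,Z)$ is admissible and its cost is $Y_0$.
\end{theorem}

\begin{proof}
Let $u\in L^2_W(U)$ and $S_t=Y_t+\int_0^tl(X_s,u_s)\,ds$. On $[0,\tau_n]$ the process
$S$ is bounded, and
\begin{equation}\label{fund}
 dS=\big[\,l(X,u)-\langle Z,r(X,u)\rangle-\psi(X,Z)\big]dt-Z\,dW^n .
\end{equation}
The bracket is nonnegative, so $S_{\cdot\wedge\tau_n}$ is a $\Pp^n$-submartingale. Put
\[
 a_n=\E^nS_{\tau_n},\qquad b_n=\E^n\int_0^{\tau_n}|u_s|^2ds .
\]
Since $\Pp^{n+1}=\Pp^n$ on $\F_{\tau_n}$, we have $Y_0\le a_n\le a_{n+1}$. The random
variable averaged in $J_n$ differs from $S_{\tau_n}$ by at most $C\,1_{\{\tau_n<T\}}$,
and $\int_0^{\tau_n}|u_s|^2ds=n$ on $\{\tau_n<T\}$. Together with (Hp-$l$), this gives
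\begin{equation}\label{ab}
 |J_n-a_n|\le Cb_n/n,\qquad m_lb_n-C\le a_n\le M_lb_n+C .
\end{equation}
If $u$ is admissible, then $(b_n)$ is bounded, and \eqref{ab} shows that
$\lim J_n=\lim a_n$ exists, is finite, and is at least $Y_0$. For $u=\uu(X,Z)$, which
belongs to $L^2_W(U)$, the bracket in \eqref{fund} vanishes and $a_n=Y_0$ for all $n$.
Then $(b_n)$ is bounded by \eqref{ab}, so $u$ is admissible and $J(X;u)=Y_0$.
\end{proof}

\section{Convergence to the limit problem}

The only link between the approximating problems and the limit problem is
\cite[Assumption 4.1]{FGPT}:

\begin{Assumption}\label{hyp-limit}
The states $X^\e$ and $\hat X$ satisfy $X^\e_t\to\hat X_t$ in probability as $\e\to0$,
for every $t\in[0,T]$.
\end{Assumption}

The following estimate is the heart of the proof.

\begin{proposition}\label{stab}
Under Assumption \ref{hyp-control}, let $(Y,Z)$ and $(Y',Z')$ solve \eqref{bsde} for
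states $X$ and $X'$, with $|Y|,|Y'|\le M$. Put
\[
 \rho=\E\big(1\wedge|X_T-X'_T|\big)
 +\E\int_0^T(1+|Z'_t|^2)\big(1\wedge|X_t-X'_t|\big)\,dt .
\]
Then, for every $\lambda\ge1$ and with $C$ independent of $\lambda$, $X$ and $X'$,
\begin{equation}\label{key}
 |Y_0-Y'_0|^2+\E\int_0^T|Z_t-Z'_t|^2dt\le\frac C{\lambda^2}+Ce^{2\gamma M\lambda}\rho .
\end{equation}
In particular, the solution of \eqref{bsde} is unique.
\end{proposition}

\begin{proof}
Write $D=Y-Y'$, $V=Z-Z'$ and $f=|\psi(X,Z')-\psi(X',Z')|$. By (Hp-$h$) and \eqref{H3},
$\E|D_T|+\E\int_0^Tf_t\,dt\le C\rho$. For $a=\pm\lambda$ put
\[
 Y^a=Y'+aD,\qquad Z^a=Z'+aV,\qquad F^a=a\,\psi(X,Z)+(1-a)\,\psi(X',Z'),
\]
so that $dY^a=-F^a\,dt-Z^a\,dW$. A concave function lies below the extension of any of
its chords. As $a\notin(0,1)$ and $|1-a|\le2\lambda$, it follows that
\begin{align*}
 F^a&\ge a\,\psi(X,Z)+(1-a)\,\psi(X,Z')-2\lambda f\\
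 &\ge\psi(X,Z^a)-2\lambda f\ \ge\ -L(1+|Z^a|^2)-2\lambda f .
\end{align*}
Apply Lemma \ref{energy} to $(Y^a,Z^a)$ with $g=2\lambda f$. The ratio of
$e^{-\gamma Y^a}$ to $e^{-\gamma aD}$ lies between $e^{-\gamma M}$ and $e^{\gamma M}$,
so
\begin{equation}\label{two}
\begin{aligned}
 e^{-\gamma aD_0}+\E\int_0^Te^{-\gamma aD_t}|Z^a_t|^2dt
 &\le C\,\E\Big[e^{-\gamma aD_T}+\lambda\int_0^Te^{-\gamma aD_t}f_t\,dt\Big]\\
 &\le C+C\lambda e^{2\gamma M\lambda}\rho .
\end{aligned}
\end{equation}
The last step uses $|D|\le2M$ and
$e^{-\gamma aD_T}\le1+\gamma\lambda e^{2\gamma M\lambda}|D_T|$.

At every $(t,\omega)$, one of the two weights $e^{\pm\gamma\lambda D}$ is at least $1$.
For both values of $a$ we have $\lambda^2|V|^2\le2|Z^a|^2+2|Z'|^2$. Using also
$x^2\le e^x+e^{-x}$, we obtain
\[
 \lambda^2|V|^2\le2\sum_{a=\pm\lambda}e^{-\gamma aD}|Z^a|^2+2|Z'|^2,\qquad
 \lambda^2D_0^2\le\sum_{a=\pm\lambda}e^{-\gamma aD_0}.
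\]
Lemma \ref{energy} gives $\E\int_0^T|Z'_t|^2dt\le C$. Adding the two inequalities
\eqref{two} and dividing by $\lambda^2$ proves \eqref{key}.

If $X=X'$, then $\rho=0$. Letting $\lambda\to\infty$ gives $Z=Z'$, and then $Y=Y'$ by
\eqref{bsde}.
\end{proof}

We can now prove \cite[Theorem 4.2]{FGPT}, together with the existence and optimality
statements to which it refers.

\begin{theorem}\label{main}
Let Assumptions \ref{hyp-control}, \ref{hyp-feedback} and \ref{hyp-limit} hold. Let
$(Y^\e,Z^\e)$ and $(\hat Y,\hat Z)$ be the solutions of \eqref{bsde} for $X^\e$ and
$\hat X$. Then $\uu^\e=\uu(X^\e,Z^\e)$ and $\hat u=\uu(\hat X,\hat Z)$ are admissible
and optimal for the respective problems, and
\begin{gather}
 \lim_{\e\to0}\ \inf_{u\in\U(X^\e)}J(X^\e;u)=\inf_{u\in\U(\hat X)}J(\hat X;u),
 \label{limJ}\\
 \lim_{\e\to0}\E\int_0^T|\uu^\e_t-\hat u_t|^2dt=0 .\label{limu}
\end{gather}
\end{theorem}

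\begin{proof}
By Theorem \ref{exist} and Proposition \ref{stab}, the solutions exist, are unique,
and satisfy $|Y^\e|,|\hat Y|\le M_h+LT$. By Theorem \ref{verif}, $\uu^\e$ and $\hat u$
are admissible and optimal, with costs $Y^\e_0$ and $\hat Y_0$.

Apply Proposition \ref{stab} with $X=X^\e$ and $X'=\hat X$, and write $\rho_\e$ for
$\rho$. By Assumption \ref{hyp-limit}, $1\wedge|X^\e-\hat X|$ tends to $0$ in
$dt\otimes\Pp$-measure, and in probability at time $T$. The weight $1+|\hat Z|^2$ is
integrable and does not depend on $\e$. Hence $\rho_\e\to0$ by dominated convergence.
Letting first $\e\to0$ and then $\lambda\to\infty$ in \eqref{key}, we find
\[
 Y^\e_0\to\hat Y_0,\qquad \E\int_0^T|Z^\e_t-\hat Z_t|^2dt\to0 .
\]
The first limit is \eqref{limJ}. The second gives \eqref{limu}, because \eqref{lip-u}
with $(x,z)=(\hat X_t,\hat Z_t)$ yields
\[
 \E\int_0^T|\uu^\e_t-\hat u_t|^2dt
 \le2L_{\uu}^2\,\E\int_0^T|Z^\e_t-\hat Z_t|^2dt+4L_{\uu}^2\,\rho_\e .\qedhere
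\]
\end{proof}

\section{Examples and further remarks}

\subsection{Wong--Zakai approximations}
Theorem \ref{main} makes no use of the form of \eqref{states}. Under Assumptions
\ref{hyp-control} and \ref{hyp-feedback}, it applies to every adapted approximation
with continuous paths for which Assumption \ref{hyp-limit} is known. For
\eqref{climate} with finite dimensional $K$, that assumption is supplied by
\cite[Theorem 2.2]{AFP}, under the regularity conditions stated there. Mollified noise
and quadratic interactions of the fast variables are discussed in
\cite[Section 5]{FGPT}.

\subsection{Continuous feedback laws}
Theorem \ref{main} remains true if \eqref{lip-u} is replaced by continuity of $\uu$.
Indeed, apart from the measurability of $\uu$, condition \eqref{lip-u} was used only in
the last display of the proof. If $\uu$ is continuous, then $\uu^\e\to\hat u$ in
$dt\otimes\Pp$-measure. Since $|\uu^\e|\le C(1+|Z^\e|)$ and $Z^\e$ converges in
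$L^2_W(H)$, Vitali's theorem gives \eqref{limu}.

\subsection{Rates}
Optimizing over $\lambda$ in \eqref{key} gives a bound of order
$(\log(1/\rho))^{-2}$ for small $\rho$. The BMO method of \cite{BC,FGPT} gives sharper
estimates, in $L^p$ norms. The convergence theorem asserts no rate and does not need
them.

\end{document}
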